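# Prediction regions through inverse regression with unknown noise distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse regression predicts a response $Y\in\mathbb R^L$ from a profile $X=AY+e\in\mathbb R^D$, with $e$ independent of $Y$. From $N$ observations we build a region that covers with probability at least $1-\alpha$ for every value of the response, every $N$ and $D$, and every distribution of $e$.

We then bound its volume as $N\to\infty$ with $L$ fixed. For this we assume independent noise coordinates, bounded fourth moments, bounded slopes, and $\lambda_{\min}(A^\top A)\gg1+\sqrt{D/N}$. The bound is explicit in truncated Fisher informations of the $D$ noise distributions, and $D$ may grow arbitrarily fast. For densities with smooth scores the bound is asymptotically minimax, constant included, even among procedures that are given the densities. One ingredient is a slope estimator that is exactly unbiased and asymptotically efficient under unknown, possibly asymmetric, noise.

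## 1. Introduction

Consider predicting a response $Y\in\mathbb R^L$ from covariates $X\in\mathbb R^D$ when $D$ is much larger than the sample size $N$. Variable selection is of little help if most covariates carry some information. Inverse regression models the covariates given the response instead [5, 16]. In its linear form it reads
$$X=AY+e .$$
Consistency of the resulting reductions for large $D$ is studied in [6].

Devijver and Perthame [8] derived prediction ellipsoids in this model. Their theory assumes Gaussian noise with a known diagonal covariance, and lets $N\to\infty$ with $D$ fixed. For $N=50$ and $D=100$, their simulations give coverages between 0.81 and 0.88 at nominal level 0.95. They name other noise distributions as a direction for future work.

The difficulty with unknown distributions is that each covariate brings its own slope and its own density, both learned from only $N$ observations. An efficient predictor sums $D$ nonlinear functions of residuals. A bias of order $1/N$ in each term can add up to $D/N$, which exceeds the standard deviation $\sqrt D$ once $D\gg N^2$. This is an incidental parameter problem [17] with $D$ infinite-dimensional nuisance parameters. Removing any fixed number of terms from the bias only moves the barrier to a higher power of $N$.

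We show that for additive noise these biases can be cancelled exactly. Let $a_j^\top$ be the rows of $A$, let $\Gamma$ be the covariance of $Y$, and let $I_j$ be the Fisher information of the $j$th noise coordinate, truncated as in Definition 1. Put
$$\mathcal I=\sum_{j=1}^D I_j\,a_ja_j^\top,\qquad J=\mathcal I\Big(\mathcal I+\frac DN\,\Gamma^{-1}\Big)^{-1}\mathcal I. \tag{1}$$
We construct one region with three properties.

1. It has finite-sample coverage conditionally on all responses, including the one to be predicted. The noise coordinates may be dependent and need no moments (Theorem 2).
2. Suppose the coordinates are independent, the fourth moments and slopes are bounded, and $\lambda_{\min}(A^\top A)\gg1+\sqrt{D/N}$. Then its volume is asymptotically at most that of the $\chi^2$ ellipsoid with precision matrix $J$. There is no upper bound on $D$ (Theorem 3).
3. For smooth noise densities and a continuous response, this volume is minimax among matrices $A$ with a given $\mathcal I$. This remains true if competitors know the densities and need only marginal coverage. The signal condition is necessary in the same minimax sense (Theorem 4).

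Several earlier results are close to these. Exact regions conditional on the response are classical in multivariate calibration [4], for Gaussian noise and $N>D$. Conformal prediction [20] needs no model, but for a continuous response its guarantee is an average over the response. Our coverage argument adapts the cyclic permutation test of Lei and Bickel [15], who introduced design-dependent linear combinations with a cyclically invariant law.

Adaptation to one unknown noise density goes back to [18, 2]. We use the variational form of Fisher information [13] and estimate scores by score matching [7, 14]. The inflation term in (1) has the form of the many-instruments variance [1]. Higher-order corrections for incidental parameters [3, 9] assume a known conditional likelihood with finite-dimensional nuisance parameters, and the guarantees of [3] allow a number of units polynomial in the observations per unit. To our knowledge, simultaneous adaptation to arbitrarily many unknown densities, with a sharp volume, is new.

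Section 2 presents the model and the procedure. Section 3 studies the slope estimator, and Section 4 the prediction regions. Section 5 gives examples and Section 6 a discussion. The longer proofs are in the appendix.

## 2. Inverse regression model

### 2.1. Model and assumptions

Let
$$X_i=AY_i+e_i,\qquad i=1,\dots,N+1, \tag{2}$$
where the $e_i$ are iid in $\mathbb R^D$ and independent of the responses. The noise need not be centred, so it absorbs any intercept. We observe the first $N$ pairs and $X_{N+1}$. Write $F_j$ for the law of the $j$th noise coordinate, and set
$$G=A^\top A,\qquad \lambda=\lambda_{\min}(G),\qquad \gamma=D/N,\qquad \rho=\lambda^2/(\lambda+\gamma).$$

Coverage requires only (2). In the asymptotic statements $N\to\infty$, while $L$, $\alpha\in(0,1)$, a constant $K$ and the law of $Y$ stay fixed. The quantities $D$, $A$ and $F_j$ may depend on $N$. We use the following assumptions.

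- **(A1)** The $Y_i$ are iid and centred, with invertible covariance $\Gamma$ and a finite fourth moment.
- **(A2)** The coordinates of $e_i$ are independent, with fourth central moments at most $K$.
- **(A3)** $G$ is invertible, and the leverages $\ell_j=a_j^\top G^{-1}a_j$ satisfy $\sum_j\ell_j|a_j|^2\le K$.
- **(A4)** $\rho\to\infty$, or equivalently $\lambda\gg1+\sqrt{D/N}$.

Since $\sum_j\ell_j=L$, the bound in (A3) holds whenever the rows of $A$ are bounded.

**Definition 1** (Truncated information). For $M>1$, let $\Psi_M$ be the set of differentiable $\psi:\mathbb R\to\mathbb R$ such that $|\psi'|\le M$ and $\psi'$ is $M$-Lipschitz. For a law $F$ with finite variance, define
$$I_M(F)=\sup_{\psi\in\Psi_M}\{2E_F\psi'-\operatorname{Var}_F\psi\}.$$

Let $I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and $I(F)=\infty$ otherwise.

**Proposition 1.** *If $F$ has variance $\sigma^2$, then $\min(M,\sigma^{-2})\le I_M(F)\le2M$, and $I_M(F)\uparrow I(F)$ as $M\to\infty$. If $f>0$ and $-f'/f\in\Psi_M$, then $I_M(F)=I(F)$.*

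*Proof.* The upper bound $2M$ is immediate. For the lower bound take $\psi(x)=\min(M,\sigma^{-2})\,x$.

If $I(F)<\infty$, integration by parts gives $E\psi'=\operatorname{Cov}(\psi,-f'/f)$. The criterion therefore equals $I(F)-\operatorname{Var}(\psi+f'/f)$. This proves $I_M\le I$ and the last claim.

Finally, $I(F)$ is the supremum of $(E\psi')^2/E\psi^2$ over smooth compactly supported $\psi$ [13, Section 4.4]. Every multiple of such a function belongs to $\Psi_M$ for large $M$, which gives the convergence. ∎

From now on, (1) is understood with $I_j=I_M(F_j)$.

### 2.2. Estimation

Split the sample into five blocks:

- $\mathcal B_0,\mathcal B_1,\mathcal B_2$, each of size $n_0$;
- $\mathcal B_3$, of size $m+(m+1)b$;
- $\mathcal B_4$, containing the remaining $n$ observations.

The finite-sample statements hold for any block sizes and any $M>1$. The asymptotic ones use
$$n_0\asymp N^{9/10},\quad m\asymp N^{1/5},\quad b\asymp N^{1/2},\quad M\to\infty,\quad M^p=o(N)\ \text{ for every }p. \tag{3}$$
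In particular $n/N\to1$.

**Scores.** On $\mathcal B_0$, let $\check a_j$ be the least squares slope of covariate $j$, fitted with an intercept. Let $\widehat F_j$ be the empirical law of the residuals $X_{ij}-\check a_j^\top Y_i$. Choose measurably a maximiser $\psi_j^*$ in the definition of $I_M(\widehat F_j)$; one exists by the Arzelà–Ascoli theorem. If $I_M(\widehat F_j)\ge1/M$, set
$$\iota_j=I_M(\widehat F_j),\qquad \psi_j=\frac{\iota_j}{E_{\widehat F_j}\psi_j^{*\prime}}\,\psi_j^* .$$
Otherwise set $\iota_j=1/M$ and $\psi_j(x)=x/M$.

In the first case, write $p$ and $s^2$ for the empirical mean of $\psi_j^{*\prime}$ and the empirical variance of $\psi^*_j$. Comparing $\psi_j^*$ with $t\psi_j^*$ for $t\le1$ gives $p\ge s^2$. Thus $\iota_j=2p-s^2$ lies in $[p,2p]$ and satisfies $\iota_js^2\le p^2$. It follows that
$$E_{\widehat F_j}\psi_j'=\iota_j,\qquad \operatorname{Var}_{\widehat F_j}\psi_j\le\iota_j. \tag{4}$$
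In both cases $\psi_j\in\Psi_{2M}$ and $1/M\le\iota_j\le2M$.

**A pilot and a copy of its error.** Let $\mathbf Y_1,\mathbf Y_2$ be the $n_0\times L$ response matrices of $\mathcal B_1,\mathcal B_2$, and let $\mathbf x_{1j},\mathbf x_{2j}$ be the corresponding values of covariate $j$. Let $H$ be the $L\times n_0$ matrix of least Frobenius norm satisfying
$$H\mathbf 1=0,\qquad H\mathbf Y_1=\mathbb I_L,\qquad H\mathbf Y_2=0. \tag{5}$$
Put $\tilde a_j=H\mathbf x_{1j}$ and $\delta_j^\circ=H\mathbf x_{2j}$. Given the responses, the observed vector $\delta_j^\circ$ is an independent copy of the unobserved error $\delta_j=\tilde a_j-a_j$.

**Slopes.** Let $\bar Y$ and $\widehat\Gamma$ be the empirical mean and covariance, with divisor $n$, of the responses in $\mathcal B_4$. With $U_i=\widehat\Gamma^{-1}(Y_i-\bar Y)$, define
$$\widehat a_j=\tilde a_j-\delta_j^\circ+\frac1{\iota_jn^2}\sum_{i,i'\in\mathcal B_4}(U_i-U_{i'})\,\psi_j\big(X_{ij}-\tilde a_j^\top Y_i-\delta_j^{\circ\top}Y_{i'}\big). \tag{6}$$

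### 2.3. Prediction of the response

Label the observations of $\mathcal B_3$ as $(X^k,Y^k)$ for $1\le k\le m$, and $(X^{l,i},Y^{l,i})$ for $l\in\mathbb Z/(m+1)\mathbb Z$ and $1\le i\le b$. For a candidate response $y$, put $(X^0,Y^0)=(X_{N+1},y)$. Let $w(y)$ be the solution of least norm to
$$\sum_{l,i}w_{l,i}=0,\qquad \sum_{l,i}w_{l,i}Y^{k+l,i}=Y^k\quad(0\le k\le m). \tag{7}$$
The matrix of this system does not involve $y$, so $w(y)$ is affine in $y$.

If $b\ge L+1$, that matrix has full row rank for Lebesgue almost every design. Indeed, full rank means that a polynomial in the design is nonzero. It holds when $Y^{0,1},\dots,Y^{0,L}$ form a basis and the other $Y^{l,i}$ vanish.

Define the residuals
$$Z^k(y)=X^k-\sum_{l,i}w_{l,i}(y)X^{k+l,i},\qquad 0\le k\le m,$$
and the statistics
$$\widehat V=\sum_j\iota_j\widehat a_j\widehat a_j^\top+\frac\gamma M\widehat\Gamma^{-1},\qquad u_j=\widehat V^{-1/2}\widehat a_j,$$
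$$S^k(y)=\sum_ju_j\psi_j(Z_j^k(y)),\qquad T^k(y)=\sum_ju_jZ_j^k(y).$$
Writing $\bar S$ for the average of $S^0,\dots,S^m$, let
$$\pi_S(y)=\frac1{m+1}\,\#\big\{0\le k\le m:\ |S^k(y)-\bar S(y)|\ge|S^0(y)-\bar S(y)|\big\}.$$
Define $\pi_T$ in the same way. The prediction region is
$$\widehat{\mathcal R}=\{y\in\mathbb R^L:\ \pi_S(y)>\alpha-\alpha/M,\ \ \pi_T(y)>\alpha/M\}. \tag{8}$$
If (5) has no solution, or (7) is rank deficient, or $\widehat\Gamma$ is singular, set $\widehat{\mathcal R}=\mathbb R^L$.

The statistic $S$ determines the size of the region. The linear statistic $T$ excludes distant values of $y$, which $S$ might accept because $\psi_j$ need not be monotone.

## 3. Theoretical study of the estimators

Assumption (A4) allows slopes far smaller than any power of $1/N$ when $D$ is large. A bias that is negligible for a single slope could then dominate the signal. The estimator (6) has no bias at all.

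**Theorem 1** (Unbiasedness and efficiency).

*(i) Fix responses for which (6) is defined. If $F_j$ has a finite mean, then $E\widehat a_j=a_j$. The same holds conditionally on $\mathcal B_0$.*

*(ii) Under (A1), (A2) and (3), with probability tending to one and uniformly in $j$,*
$$\operatorname{Cov}(\widehat a_j\mid Y_1,\dots,Y_N)\preceq\frac{1+o(1)}{N\,I_M(F_j)}\,\Gamma^{-1}.$$

*Proof of (i).* Condition on $\mathcal B_0$. The errors $\delta_j$ and $\delta_j^\circ$ are iid and independent of $\mathcal B_4$, so $E(\tilde a_j-\delta_j^\circ)=a_j$. The argument of $\psi_j$ in (6) is
$$e_{ij}-\delta_j^\top Y_i-\delta_j^{\circ\top}Y_{i'} .$$
Its law does not change when $i$ and $i'$ are exchanged, whereas $U_i-U_{i'}$ changes sign. The double sum is integrable because $\psi_j$ is $2M$-Lipschitz, so its mean is zero. ∎

Part (ii) is proved in Appendix A.2. For a fixed law with finite Fisher information, Proposition 1 shows that the bound is asymptotically the Cramér–Rao bound of the model in which the density is known.

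## 4. Prediction regions

### 4.1. Coverage

**Theorem 2** (Finite-sample coverage). *In model (2), for every $N$, $D$ and $A$, every noise distribution on $\mathbb R^D$, and all values of the responses,*
$$P\big(Y_{N+1}\in\widehat{\mathcal R}\ \big|\ Y_1,\dots,Y_{N+1}\big)\ge1-\alpha .$$

*Proof.* We may assume that the construction is defined. Condition also on all blocks except $\mathcal B_3$. At $y=Y_{N+1}$, equation (7) removes $A$ from the residuals:
$$Z^k=e^k-\sum_{l,i}w_{l,i}e^{k+l,i}.$$
Replace each $e^k$ by $e^{k+1}$ and each $e^{l,i}$ by $e^{l+1,i}$, with indices modulo $m+1$. This preserves the joint law of the noise and shifts $(Z^0,\dots,Z^m)$ cyclically.

Hence the $m+1$ versions of $\pi_S$ obtained by letting each index play the role of $0$ have the same law. At most $t(m+1)$ of them can be at most $t$, so $P(\pi_S\le t)\le t$. The same holds for $\pi_T$, and a union bound concludes. ∎

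The new response may lie outside the range of the training responses.

### 4.2. Volume

Let $\omega_L$ be the volume of the unit ball, and let $t_\alpha^2$ be the $(1-\alpha)$ quantile of $\chi^2_L$.

**Theorem 3** (Volume). *Assume (A1)–(A4) and (3), with $M$ growing slowly enough that $M^p=o(\rho)$ for every $p$. For every fixed value $y_0$ of $Y_{N+1}$, the diameter of $\widehat{\mathcal R}$ tends to zero in probability, and*
$$\operatorname{Vol}(\widehat{\mathcal R})\le(1+o_P(1))\ \omega_L\,t_\alpha^L\,(\det J)^{-1/2}. \tag{9}$$

The proof is in Appendix A.3. It needs no density, no symmetry, and no bound on $D$ or on the condition number of $G$. The statement holds along every admissible sequence of parameters, so it is uniform. For example, $M=\log\log N$ serves all parameters with $\rho\ge\log N$.

### 4.3. Optimality

Let $\mathcal F_K$ be the class of positive densities with fourth central moment at most $K$ and score $-f'/f\in\Psi_K$. For suitable $K$ it contains the Gaussian and logistic laws, Student laws with more than four degrees of freedom, and skewed or multimodal finite location mixtures of Gaussians. On this class $I_M=I$ as soon as $M\ge K$.

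Fix $f_1,\dots,f_D\in\mathcal F_K$ and write $\mathcal I(A)=\sum_jI(f_j)a_ja_j^\top$. Given a positive definite matrix $\mathcal I_N\preceq KD\,\mathbb I_L$, let $J_N$ be obtained from it by (1). Let $\mathcal A_N$ be the set of matrices $A$ that satisfy (A3) with a sufficiently large constant $K'=K'(K,L)$ and for which
$$(1-D^{-1/4})\,\mathcal I_N\preceq\mathcal I(A)\preceq(1+D^{-1/4})\,\mathcal I_N .$$

**Theorem 4** (Lower bounds). *Assume (A1), that $Y$ has a density, that the noise coordinates are independent with densities $f_j\in\mathcal F_K$, and that $D\to\infty$. Let $\mathcal R$ be any sequence of regions. It may depend on the $f_j$, on $\mathcal I_N$ and on the law of $Y$. Probabilities below are averaged over all responses.*

*(a) If $\lambda_{\min}(J_N)\to\infty$, then for every $t>0$,*
$$\limsup_N\ \inf_{A\in\mathcal A_N}P_A\Big(Y_{N+1}\in\mathcal R,\ \operatorname{Vol}(\mathcal R)\le\omega_Lt^L(\det J_N)^{-1/2}\Big)\le P(\chi_L^2\le t^2).$$

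*(b) If $\lambda_{\min}(J_N)$ is bounded, then for every positive sequence $\epsilon_N\to0$,*
$$\inf_{A\in\mathcal A_N}P_A\big(Y_{N+1}\in\mathcal R,\ \operatorname{diam}\mathcal R\le\epsilon_N\big)\to0 .$$

*(c) Along any sequence $A$ satisfying (A3) with $\lambda\to\infty$, the bound in (a) holds at that $A$, with $\mathcal I(A)$ in place of $J_N$. Here $\mathcal R$ may also depend on $A$.*

The proof is in Appendix A.4.

Taking $t<t_\alpha$ in (a) shows that no region with marginal coverage $1-\alpha$ on $\mathcal A_N$ can satisfy (9) uniformly with a smaller constant. In this setting, neither ignorance of the $D$ densities nor the stronger guarantee of Theorem 2 costs anything asymptotically. Part (b) shows that (A4) is needed for regions to shrink uniformly over these classes.

The remaining cost comes from not knowing $A$. It multiplies the volume by
$$\det\Big(\mathbb I_L+\frac DN\,\mathcal I^{-1}\Gamma^{-1}\Big)^{1/2}.$$
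This factor tends to one when $\lambda\gg1+D/N$. By (c), $\widehat{\mathcal R}$ is then asymptotically as small as the best region built from the true model.

## 5. Examples

For a scalar response, the bound (9) on the total length is
$$2t_\alpha\Big(\frac1{\mathcal I}+\frac{D}{N\,\Gamma\,\mathcal I^2}\Big)^{1/2}.$$

For general $L$, suppose all coordinates have the same law $F$, with variance $\sigma^2$. The table gives the limiting ratio of the bound (9) to its value for Gaussian noise of the same variance. The entries are computed from (1); no simulations are reported here.

| Noise | $\sigma^2I(F)$ | $\lambda_{\min}(G)\gg D/N$ | $\lambda_{\max}(G)\ll D/N$ |
|---|---|---|---|
| Gaussian | $1$ | $1$ | $1$ |
| Logistic | $\pi^2/9$ | $(3/\pi)^L$ | $(3/\pi)^{2L}$ |
| Student, 5 d.f. | $5/4$ | $(4/5)^{L/2}$ | $(4/5)^L$ |
| Laplace | $2$ | $2^{-L/2}$ | $2^{-L}$ |
| Uniform, exponential | $\infty$ | $0$ | $0$ |

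For a strong signal, the Gaussian reference is asymptotically the ellipsoid of [8] evaluated at the true parameters, without its estimation term. For a weak signal the gain is squared, because the nonlinear scores improve both the estimated slopes and the use of the new profile. Theorem 4 applies to the first three rows. For the last two we claim only the upper bound.

## 6. Conclusion and further discussion

In linear inverse regression, valid prediction regions need neither Gaussian noise nor a diagonal residual covariance. Under the assumptions of Theorems 3 and 4, the same regions have asymptotically minimax volume, however fast the number of covariates grows. Both facts come from comparing statistics that have exactly the same law, so that their biases cancel without being estimated.

Some limits should be kept in mind. Coverage is conditional on the response, not on the profile $X_{N+1}$. The volume bound assumes independent coordinates and fixed $L$. The minimax classes impose no sparsity, and a sparse $A$ may allow smaller regions. The block sizes were chosen to simplify the proofs. Non-additive noise, and the optimal volume when the Fisher information is infinite, are not treated.

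## References

1. P. A. Bekker. Alternative approximations to the distributions of instrumental variable estimators. *Econometrica* 62, 1994.
2. P. J. Bickel. On adaptive estimation. *Ann. Statist.* 10, 1982.
3. S. Bonhomme, K. Jochmans and M. Weidner. A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
4. P. J. Brown. Multivariate calibration. *J. R. Statist. Soc. B* 44, 1982.
5. R. D. Cook. Fisher lecture: dimension reduction in regression. *Statist. Sci.* 22, 2007.
6. R. D. Cook, L. Forzani and A. J. Rothman. Estimating sufficient reductions of the predictors in abundant high-dimensional regressions. *Ann. Statist.* 40, 2012.
7. D. D. Cox. A penalty method for nonparametric estimation of the logarithmic derivative of a density function. *Ann. Inst. Statist. Math.* 37, 1985.
8. E. Devijver and E. Perthame. Prediction regions through inverse regression. arXiv:1807.03184.
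9. G. Dhaene and M. Weidner. Approximate functional differencing. arXiv:2301.13736.
10. R. M. Dudley. *Real Analysis and Probability.* Cambridge University Press, 2002.
11. N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields* 162, 2015.
12. R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
13. P. J. Huber. *Robust Statistics.* Wiley, 1981.
14. A. Hyvärinen. Estimation of non-normalized statistical models by score matching. *J. Mach. Learn. Res.* 6, 2005.
15. L. Lei and P. J. Bickel. An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* 108, 2021.
16. K.-C. Li. Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86, 1991.
17. J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica* 16, 1948.
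18. C. J. Stone. Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* 3, 1975.
19. A. W. van der Vaart. *Asymptotic Statistics.* Cambridge University Press, 1998.
20. V. Vovk, A. Gammerman and G. Shafer. *Algorithmic Learning in a Random World.* Springer, 2005.

## Appendix A. Details for the proofs

### A.1. Notation and preliminary reductions

The positive constants $c,C$ may change from line to line. They do not depend on $N$, $D$, $M$, $A$ or the $F_j$. The procedure is equivariant under invertible linear maps of the response, so we take $\Gamma=\mathbb I_L$. By Proposition 1 and (A2),
$$c\le I_j\le2M,\qquad cG\preceq\mathcal I\preceq2MG. \tag{10}$$

By the law of large numbers, the following hold with probability tending to one:

- the empirical covariances of the responses on $\mathcal B_0$ and $\mathcal B_4$ are $\mathbb I_L+o(1)$;
- their empirical fourth moments are bounded;
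- $\|H\|_F^2\le C/n_0$.

The Gram matrix of the rows of (7), divided by $(m+1)b$, is an average of $b$ iid matrices. These have identity mean and entries of bounded variance. Its mean squared Frobenius distance to the identity is therefore $O(m^2/b)=o(1)$. Hence, with probability tending to one, for all $y,y'$,
$$|w(y)|^2\le C(1+|y|^2)/b,\qquad |w(y)-w(y')|^2\le C|y-y'|^2/b. \tag{11}$$

In A.2 and A.3 we condition on responses having all these properties. We write $E_0$ and $\operatorname{Cov}_0$ when we condition on $\mathcal B_0$ as well.

### A.2. Proof of Theorem 1(ii)

Put $p_j=E_{F_j}\psi_j'$ and
$$d_j=|\iota_j-I_j|+|p_j-\iota_j|+(\operatorname{Var}_{F_j}\psi_j-\iota_j)_+ .$$

**Lemma 1.** *We have $d_j\le CM^2$ and $Ed_j^2\le M^CN^{-3/10}$.*

*Proof.* The first bound follows from $\psi_j\in\Psi_{2M}$ and $\iota_j\le2M$.

Let $\epsilon_j=W_2(\widehat F_j,F_j)$ be the quadratic Wasserstein distance. For a law on $\mathbb R$ with bounded third absolute central moment, the empirical law of $n_0$ iid draws has expected squared distance at most $Cn_0^{-1/3}$ [11, Theorem 1]. Using residuals in place of errors adds at most $C\,E|\check a_j-a_j|^2\le C/n_0$. Thus $E\epsilon_j^2\le CN^{-3/10}$.

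Take $\psi\in\Psi_{2M}$ and an optimal coupling of $F_j$ and $\widehat F_j$. The mean of $\psi'$ and the standard deviation of $\psi$ each differ by at most $2M\epsilon_j$ between the two laws.

If $\epsilon_j\le M^{-3}$, it follows that $|I_M(\widehat F_j)-I_j|\le CM^2\epsilon_j\le C/M$. By (10), $I_M(\widehat F_j)\ge1/M$ for large $M$. Then (4) applies and gives $d_j\le CM^2\epsilon_j$. If $\epsilon_j>M^{-3}$, the first bound gives $d_j\le CM^5\epsilon_j$. ∎

**Lemma 2.** *Given $\mathcal B_0$, the errors $\xi_j=\widehat a_j-a_j$ are independent and centred. Uniformly in $j$,*
$$\iota_j\operatorname{Cov}_0\xi_j\preceq\frac{1+o(1)+h_j}N\,\mathbb I_L,\qquad E_0|\xi_j|^4\le M^CN^{-9/5},$$
*where $h_j\ge0$ depends only on $\mathcal B_0$ and $Eh_j\le M^CN^{-1/10}$.*

*Proof.* Independence follows from (A2), and centring from Theorem 1(i). Drop the index $j$. We have $\sum U_i=0$ and $n^{-1}\sum U_iY_i^\top=\mathbb I_L$, so
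$$n^{-2}\sum_{i,i'}(U_i-U_{i'})(\delta^\top Y_i+\delta^{\circ\top}Y_{i'})=\delta-\delta^\circ .$$
Expanding $\psi$ around $e_i$ in (6) gives
$$\xi=\frac1{n\iota}\sum_iU_i\psi(e_i)+\Big(1-\frac p\iota\Big)(\delta-\delta^\circ)-\frac1{n\iota}\sum_i(\psi'(e_i)-p)\big[U_i(\delta^\top Y_i+\delta^{\circ\top}\bar Y)-\delta^\circ\big]+R,$$
with $|R|\le CM^2(|\delta|^2+|\delta^\circ|^2)$.

The first term is centred, with covariance $\widehat\Gamma^{-1}\operatorname{Var}_F\psi/(n\iota^2)$. Given $\delta,\delta^\circ$, the third term is an average of independent centred variables. Also $E|\delta|^4\le C\|H\|_F^4\le Cn_0^{-2}$. The last three terms therefore have conditional $L^2$ norm at most $M^Cr$, where
$$r=d\,n_0^{-1/2}+n_0^{-1}.$$
Lemma 1 gives $Er^2\le M^CN^{-6/5}$. The covariance bound follows with $h=M^C(d+\sqrt N\,r+Nr^2)$.

For the fourth moment, use only that $\psi$ is $2M$-Lipschitz. Then $\xi$ differs from its first term by at most $CM^2(|\delta|+|\delta^\circ|)$. The first term has fourth moment at most $M^Cn^{-2}$, and the claim follows. ∎

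Theorem 1(ii) follows by averaging over $\mathcal B_0$, using $|\iota_j^{-1}-I_j^{-1}|\le CMd_j$, $\iota_j^{-1}\le M$ and $I_j\le2M$.

### A.3. Proof of Theorem 3

Call a nonnegative quantity *negligible* if its expectation is at most $M^C\min(N,\rho)^{-c}$. It remains negligible after multiplication by any power of $M$. By Markov's inequality, with probability tending to one it is bounded by a deterministic negligible sequence.

Put $V=\mathcal I+\gamma\mathbb I_L$ and $\kappa=1+\gamma/\lambda$, so that $\kappa/\lambda=1/\rho$. For $\Delta=y_0-y$, define the norm $\|\Delta\|=|V^{-1/2}G\Delta|$. By (10) we have $V\preceq2M\kappa G$, and hence
$$\Delta^\top G\Delta\le2M\kappa\|\Delta\|^2,\qquad |\Delta|^2\le2M\|\Delta\|^2/\rho. \tag{12}$$

**Step 1. The estimated weights.** We claim that the following are negligible:
$$Q_1=\sum_j|V^{-1/2}\widehat a_j|^4,\qquad Q_2=\sum_jd_j\big(\ell_j+|V^{-1/2}\widehat a_j|^2\big),\qquad Q_3=\kappa\sum_j\ell_j|V^{-1/2}\widehat a_j|,$$
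$$Q_4(q)=\kappa\,\Big\|V^{-1/2}\sum_jq_j\xi_ja_j^\top G^{-1/2}\Big\|_F^2 .$$
In $Q_4$, the $q_j$ are any functions of $\mathcal B_0$ with $|q_j|\le2M$, and the bound is uniform in this choice.

We use $V\succeq c(\lambda+\gamma)\mathbb I_L$, $|V^{-1/2}a_j|^2\le C\ell_j$ and $\lambda\ge\rho$. Lemmas 1 and 2 and (A3) give
$$EQ_1\le\frac C\lambda+\frac{M^CDN^{-9/5}}{(\lambda+\gamma)^2}\le\frac{M^C}\lambda,$$
$$EQ_2\le M^C\max_jE(d_j+h_j),\qquad EQ_3\le\frac{M^C\kappa}{\sqrt{\lambda+\gamma}}=\frac{M^C}{\sqrt\rho}.$$
The cross terms in $EQ_4$ vanish because the $\xi_j$ are exactly centred. Therefore
$$EQ_4(q)\le\frac{M^C\kappa}{\lambda+\gamma}\sum_j\ell_j\,E|\xi_j|^2\le\frac{M^C}{\lambda}.$$
This proves the claim.

Next, the matrix $V^{-1/2}(\sum_j\iota_j\widehat a_j\widehat a_j^\top)V^{-1/2}$ has mean squared distance at most $4M^2EQ_1$ from its $E_0$-mean. Before normalisation, that mean is
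$$\sum_j\iota_ja_ja_j^\top+\sum_j\iota_j\operatorname{Cov}_0\xi_j .$$
The first sum lies between $\mathcal I-CQ_2V$ and $\mathcal I+CQ_2V$. The second lies between $0$ and $(1+o(1)+D^{-1}\sum_jh_j)\gamma\mathbb I_L$.

Consequently there is an event $\mathcal E$, independent of the noise in $\mathcal B_3$ and of $e_{N+1}$, with $P(\mathcal E)\to1$, on which two things hold. First, $Q_1,Q_2,Q_3$ and $Q_4(1)$ are bounded by a deterministic negligible sequence. Second,
$$V/(2M)\preceq\widehat V\preceq(1+o(1))V. \tag{13}$$
Both $\operatorname{Var}_{F_j}\psi_j$ and $I_j$ are at most $\iota_j+d_j$, and $\sum_j\iota_ju_ju_j^\top\preceq\mathbb I_L$. So on $\mathcal E$,
$$\sum_j\operatorname{Var}_{F_j}(\psi_j)\,u_ju_j^\top\preceq(1+o(1))\mathbb I_L,\qquad \sum_j|u_j|^2\le C. \tag{14}$$
We work on $\mathcal E$ from now on.

**Step 2. Localisation.** Write $\zeta^k(y)=\sum_{l,i}w_{l,i}(y)e^{k+l,i}$. Then
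$$Z^k(y)=e^k-\zeta^k(y)+\mathbf 1_{k=0}\,A\Delta .$$
The coordinates of $\zeta^k(y)$ are independent. They are centred because the weights sum to zero, and their variances are at most $C|w(y)|^2$.

Let $\tau=\sum_ju_ja_j^\top\Delta$. By (12), (13) and the bound on $Q_4(1)$, we have $|\tau|\ge\|\Delta\|/3$ for every $\Delta$.

After subtracting a constant common to all $k$, the vector $T^k(y)-\mathbf 1_{k=0}\tau$ is affine in $y$. By (11) and (14), its coefficients have bounded second moments. Its norm is thus at most $t_k(1+|\Delta|)$ for all $y$, where $E[t_k\mathbf 1_{\mathcal E}]\le C$.

If $\pi_T(y)>\alpha/M$, then at least $\alpha m/(2M)$ indices $k\ge1$ satisfy $|T^k-\bar T|\ge|T^0-\bar T|$. Hence
$$|T^0-\bar T|\le\frac{2M}{\alpha m}\sum_{k=1}^m|T^k-\bar T| .$$
Since $M=o(m)$, this implies $|\tau|\le O_P(M)(1+|\Delta|)$, simultaneously for all such $y$. By (12), with probability tending to one,
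$$\widehat{\mathcal R}\subset\mathcal N:=\{y:\|y_0-y\|\le M^2\}.$$
The diameter of $\mathcal N$ tends to zero by (12). Moreover,
$$\operatorname{Vol}(\mathcal N)=\omega_LM^{2L}\frac{(\det V)^{1/2}}{\det G}\le M^C(\det J)^{-1/2}. \tag{15}$$

**Step 3. Expansion on $\mathcal N$.** Let $E'$ denote expectation over the noise in $\mathcal B_3$ and over $e_{N+1}$. Define
$$g_k=\sum_ju_j\big(\psi_j(e_j^k)-E_{F_j}\psi_j\big),\qquad \beta(y)=\sum_ju_j\,E'\psi_j\big(e_j^k-\zeta_j^k(y)\big),$$
$$p_j(y)=E'\psi_j'\big(e_j^0-\zeta_j^0(y)\big),\qquad \Phi(\Delta)=\sum_jp_j(y)\,a_ja_j^\top\Delta .$$
The vector $\beta(y)$ may be very large. By cyclic invariance it does not depend on $k$, so it cancels from $S^k-\bar S$. Define $r_k(y)$ by
$$S^k(y)=\beta(y)+g_k+\mathbf 1_{k=0}\widehat V^{-1/2}\Phi(\Delta)+r_k(y). \tag{16}$$
We show that $\mathbf 1_{\mathcal E}|r_k(y)|^2$ is negligible, with a bound uniform in $k$ and $y\in\mathcal N$.

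For $k\ge1$, the remainder is a sum over $j$ of independent centred terms under $E'$. By (11) and (14), $E'|r_k|^2\le CM^2/b$.

For $k=0$, inequality (12) gives $(a_j^\top\Delta)^2\le2M^5\kappa\ell_j$. Hence
$$\sum_j|u_j|(a_j^\top\Delta)^2\le M^CQ_3 .$$
The $E'$-variance of $r_0$ is at most
$$CM^2\sum_j|u_j|^2\big(b^{-1}+(a_j^\top\Delta)^2\big)\le M^C(b^{-1}+Q_3).$$
Taylor's formula gives its mean:
$$E'r_0=\widehat V^{-1/2}\sum_jp_j(y)\,\xi_j\,a_j^\top\Delta+O\Big(M\sum_j|u_j|(a_j^\top\Delta)^2\Big).$$
The numbers $p_j(y)$ depend only on $\mathcal B_0$, so the squared norm of the first term is at most $M^CQ_4(p(y))$. This proves the assertion.

Call $y\in\mathcal N$ *regular* if
$$|r_0(y)|+\frac1{m+1}\sum_{k=0}^m|r_k(y)|\le\frac1M .$$
By Markov's inequality, Fubini's theorem and (15), the points of $\mathcal N$ that are not regular have total volume $o_P((\det J)^{-1/2})$.

**Step 4. The regular points.** Under $E'$, the vectors $g_0,\dots,g_m$ are iid and centred. Their covariance is bounded by (14), and the fourth moments of their summands add up to at most $M^CQ_1$. By Lindeberg's theorem [10, Section 9.6], applied to linear combinations, every subsequential limit of their law is a centred Gaussian with covariance at most $\mathbb I_L$.

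Fix $\eta>0$. There is then $\eta'>0$ such that, with probability tending to one, the fraction of indices with $|g_k|>t_\alpha+\eta$ is at most $\alpha-\eta'$. Also $\bar g=o_P(1)$ and $g_0=O_P(1)$. None of these statements involves $y$.

Let $y\in\widehat{\mathcal R}$ be regular, and put $\varphi=\widehat V^{-1/2}\Phi(\Delta)$. The fraction of indices with $|r_k|>\eta$ is at most $1/(M\eta)$. Since $\pi_S(y)>\alpha-\alpha/M$, some $k\ge1$ satisfies all three inequalities
$$|S^k-\bar S|\ge|S^0-\bar S|,\qquad |g_k|\le t_\alpha+\eta,\qquad |r_k|\le\eta .$$
By (16), $|g_0+\varphi|\le t_\alpha+3\eta+2|\varphi|/(m+1)$. Using $|\varphi|\le|g_0+\varphi|+|g_0|$, we obtain, with probability tending to one and for all such $y$,
$$|g_0+\widehat V^{-1/2}\Phi(\Delta)|\le t_\alpha+4\eta. \tag{17}$$

It remains to change variables. For $y,y'\in\mathcal N$, (11) gives
$$|p_j(y)-I_j|\le d_j+CMb^{-1/2},\qquad |p_j(y)-p_j(y')|\le CM|y-y'| .$$
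Write
$$\Phi(\Delta)-\Phi(\Delta')-\mathcal I(\Delta-\Delta')=\sum_j(p_j(y)-I_j)\,a_ja_j^\top(\Delta-\Delta')+\sum_j(p_j(y)-p_j(y'))\,a_ja_j^\top\Delta' .$$
After multiplication by $G^{-1/2}$, the first sum has norm at most $(Q_2+CMb^{-1/2})\,|G^{1/2}(\Delta-\Delta')|$. The second has norm at most
$$CM\,|\Delta-\Delta'|\,|G^{1/2}\Delta'|\le M^C\sqrt{\kappa/\lambda}\;|G^{1/2}(\Delta-\Delta')| .$$
Both coefficients are negligible. By (10),
$$|\mathcal I^{-1/2}(\Phi(\Delta)-\Phi(\Delta'))|\ge(1-o(1))\,|\mathcal I^{1/2}(\Delta-\Delta')| .$$
In these coordinates $\Phi$ has a $(1+o(1))$-Lipschitz inverse. The set of $y\in\mathcal N$ satisfying (17) therefore has volume at most
$$(1+o(1))\,\omega_L(t_\alpha+4\eta)^L\,\frac{(\det\widehat V)^{1/2}}{\det\mathcal I}.$$
Apply (13), note that $(\det V)^{1/2}/\det\mathcal I=(\det J)^{-1/2}$, and let $\eta\downarrow0$. ∎

### A.4. Proof of Theorem 4

Here $I_j=I(f_j)\in[c,K]$. The true score $\psi=-f_j'/f_j$ is centred and $K$-Lipschitz, so $E\psi^4+E\psi'^2\le C$.

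**Step 1. A prior.** Let $a_j=(DI_j)^{-1/2}\mathcal I_N^{1/2}z_j$, where the $z_j$ are independent standard Gaussian vectors. Then
$$\mathcal I(A)=\mathcal I_N^{1/2}\Big(\frac1D\sum_jz_jz_j^\top\Big)\mathcal I_N^{1/2},$$
and the middle factor is $\mathbb I_L+O_P(D^{-1/2})$. When this factor is at least $\mathbb I_L/2$, we have $\ell_j\le C|z_j|^2/D$ and $|a_j|^2\le C|z_j|^2$. Hence $A\in\mathcal A_N$ with probability tending to one. For (a) and (b) it suffices to bound the probabilities averaged over this prior.

Condition on the training responses. Almost surely, $\Gamma_N=N^{-1}\sum_{i\le N}Y_iY_i^\top\to\mathbb I_L$. Let $\mathbb Q_y$ be the law of all the covariates given $Y_{N+1}=y$, with $A$ integrated out. It is a product over $j$ of positive densities $q_{j,y}$.

**Step 2. The information about $y$.** The argument is a variant of the proof of the van Trees inequality [12]. Drop the index $j$. Let $\mathbf x$ be the $N+1$ values of the covariate, $e_0$ its new error, and $\Lambda=\mathcal I_N/(DI)$ the prior covariance. The score for $y$ is
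$$s=E[a\,\psi(e_0)\mid\mathbf x].$$
The gradient in $a$ of the log joint density of $(a,\mathbf x)$ is $-\Lambda^{-1}a+\sum_{i\le N}Y_i\psi(e_i)+y\psi(e_0)$. Integrating by parts in $a$ gives
$$E\Big[\psi(e_0)\Big(-\Lambda^{-1}a+\sum_{i\le N}Y_i\psi(e_i)\Big)+y\,(\psi^2-\psi')(e_0)\ \Big|\ \mathbf x\Big]=0 .$$
There are no boundary terms, since $f$ is bounded, $\psi$ grows at most linearly, and the prior is Gaussian.

Put $P=NI\,\Gamma_N$ and $\Omega=(\Lambda^{-1}+P)^{-1}$. Adding $\Omega$ times this identity to $s$ yields
$$s=E\big[\psi(e_0)W+\Omega y\,(\psi^2-\psi')(e_0)\ \big|\ \mathbf x\big],\qquad W=\Omega\Big(Pa+\sum_{i\le N}Y_i\psi(e_i)\Big).$$
The vector $W$ is centred and independent of $e_0$, so the two terms inside the conditional expectation are uncorrelated. Its covariance is
$$\Omega P\Lambda P\Omega+\Omega P\Omega=\Lambda-\Omega\succeq cN\Omega^2 .$$
Jensen's inequality gives $E\,ss^\top\preceq(1+C|y|^2/N)\,I\,(\Lambda-\Omega)$. Sum over $j$ and use the Woodbury identity. The Fisher information $J_y$ of $\mathbb Q_y$ then satisfies
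$$J_y\preceq\Big(1+\frac{C|y|^2}N\Big)\,\mathcal I_N(\mathcal I_N+\gamma\Gamma_N^{-1})^{-1}\mathcal I_N\preceq(1+o(1))J_N, \tag{18}$$
uniformly for bounded $y$.

**Step 3. Local normality.** In case (a), let $\lambda_N=\lambda_{\min}(\mathcal I_N)$ and $\Delta=J_N^{-1/2}h$ for a fixed $h$. Then
$$\sum_jE(a_j^\top\Delta)^4\le\frac CD(\Delta^\top\mathcal I_N\Delta)^2\le\frac{C|h|^4}D\Big(1+\frac\gamma{\lambda_N}\Big)^2\le C|h|^4\Big(\frac1D+\frac1{N\lambda_{\min}(J_N)}\Big)\to0. \tag{19}$$
Along the segment from $y$ to $y+\Delta$, the derivatives of $q=q_{j,y}$ satisfy
$$\dot q/q=E[(a^\top\Delta)\psi(e_0)\mid\mathbf x],\qquad \ddot q/q=E[(a^\top\Delta)^2(\psi^2-\psi')(e_0)\mid\mathbf x].$$
The second derivative of $\sqrt q$ is $\sqrt q\,\{\ddot q/(2q)-(\dot q/q)^2/4\}$. By Jensen's inequality, its squared $L^2$ norm is at most $C\,E(a^\top\Delta)^4$.

Put $\upsilon_j=2(\sqrt{q_{j,y+\Delta}/q_{j,y}}-1)$. Under $\mathbb Q_y$, (19) gives
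$$\sum_jE(\upsilon_j-\Delta^\top s_j)^2\to0,\qquad \sum_jE(\Delta^\top s_j)^4\to0 .$$
Also $E\upsilon_j=-E\upsilon_j^2/4$. Expanding $2\sum_j\log(1+\upsilon_j/2)$ to second order, as in [19, proof of Theorem 7.2], shows that the likelihood ratio is
$$\mathcal L(h):=\frac{d\mathbb Q_{y+\Delta}}{d\mathbb Q_y}=\exp\Big(h^\top Z-\tfrac12h^\top\Upsilon h+o_P(1)\Big).$$
Here $Z=J_N^{-1/2}\sum_js_j$, and $\Upsilon=\operatorname{Cov}Z\preceq(1+o(1))\mathbb I_L$ by (18). Along any subsequence on which $\Upsilon\to\Upsilon_\infty$, Lyapunov's theorem gives $Z\Rightarrow\mathcal N(0,\Upsilon_\infty)$.

**Step 4. Proof of (a).** Replace $\mathcal R$ by the empty set whenever its volume exceeds the stated bound. Generate the new response as $y+J_N^{-1/2}h$, where $y$ has the law of $Y$ and $h$ is independent with density $\phi_\sigma$ of $\mathcal N(0,\sigma^2\mathbb I_L)$. Since $Y$ has a density and $J_N^{-1}\to0$, this changes its law by $o(1)$ in total variation.

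Fix $y$ and a subsequence as in Step 3. The set $\mathcal C=\{h:y+J_N^{-1/2}h\in\mathcal R\}$ has volume at most $\omega_Lt^L$. The coverage probability is
$$E_{\mathbb Q_y}\int_{\mathcal C}\mathcal L(h)\phi_\sigma(h)\,dh .$$
Let $\widetilde{\mathcal L}(h)=\exp(h^\top Z-h^\top\Upsilon h/2)\,\mathbf 1_{|Z|\le R}$, which is at most $e^{R|h|}$. Bounded convergence gives
$$E(\widetilde{\mathcal L}-\mathcal L)_+\to0,\qquad E\widetilde{\mathcal L}(h)\to P\big(|\mathcal N(\Upsilon_\infty h,\Upsilon_\infty)|\le R\big).$$
Since $E\mathcal L=1$, it follows that $\int E|\mathcal L-\widetilde{\mathcal L}|\,\phi_\sigma\,dh$ tends to zero as $N\to\infty$ and then $R\to\infty$.

As a function of $h$, $\widetilde{\mathcal L}\phi_\sigma$ is proportional to a Gaussian density with precision at most $(1+\sigma^{-2}+o(1))\mathbb I_L$. Among sets of a given volume, a level ellipsoid of this density has the largest mass. The fraction of its mass in $\mathcal C$ is therefore at most
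$$P\big(\chi_L^2\le t^2(1+\sigma^{-2})\big)+o(1).$$
This bounds the upper limit of the coverage for each $y$ and almost every training design. Integrate using the reverse Fatou lemma, and let $\sigma\to\infty$.

**Proof of (b).** Take a unit vector $v$ with $v^\top J_Nv\le C$. By (18), for each fixed $y$ and all $r\in[0,1]$, the Hellinger distance between $\mathbb Q_y$ and $\mathbb Q_{y+rv}$ is at most $Cr$ for large $N$.

Replace $\mathcal R$ by the empty set whenever its diameter exceeds $\epsilon_N$. The Hellinger bound and the $L^1$-continuity of translations of the density of $Y$ give
$$P(Y_{N+1}\in\mathcal R)\le P(Y_{N+1}+rv\in\mathcal R)+o(1),$$
uniformly for $0\le r\le\sqrt{\epsilon_N}$. A line meets $\mathcal R$ in a set of length at most $\epsilon_N$. Averaging over $r$ therefore bounds the right side by $\sqrt{\epsilon_N}+o(1)$.

**Proof of (c).** Replace the prior by the point mass at $A$. The information about $y$ is then exactly $\mathcal I(A)$. For $\Delta=\mathcal I(A)^{-1/2}h$, assumption (A3) gives
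$$\sum_j(a_j^\top\Delta)^4\le\frac{C|h|^4}\lambda\sum_j\ell_j|a_j|^2\to0 .$$
This replaces (19), and Steps 3 and 4 apply with $\mathcal I(A)$ in place of $J_N$. ∎
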